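# Local Spectral Rescaling: Competing with Learned Diagonal Metrics for the Proximal Gradient Method without Training

Claude

*Autonomous unpublished manuscript*

## Abstract

We propose local spectral rescaling (LSR), a randomized method for minimizing $F=f+g$ on $\mathbb R^d$. Here $g$ is convex and separable, and $f$ is a least squares term with matrix $A$, or any differentiable convex function with curvature at most $A^\top A$. LSR needs no training or tuning and accesses $A$ only through matrix-vector products. We prove that, with high probability, for all $n$ and all points $u$ simultaneously,
$$F(x_n)-F(u)\le \frac{O(\log^3(2d))}{n^2}\,\inf\bigl\{\|u-x_0\|_{D}^2 \ :\ D\text{ diagonal},\ D\succeq A^\top A\bigr\},$$
with polylogarithmically many products and proximal steps per iteration. Up to logarithms, this is the guarantee of FISTA with a diagonal metric chosen after seeing the solution. It also gives a comparison with the actual iterates of the proximal gradient method under every sequence of diagonal metrics satisfying the spectral condition with margin $\rho<1$. On every instance, LSR obtains a fraction $1-\varepsilon$ of the decrease achieved by $T$ such steps in $\widetilde O\bigl(\sqrt{T/((1-\rho)\varepsilon)}\bigr)$ iterations. Further consequences are accelerated rates in all absolute norms at once, a lasso bound that involves only the columns in the support of a solution, and a condition-free relative error bound for nonnegative least squares with a nonnegative matrix.

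## 1 Introduction

Sparse recovery, image restoration, and regularized regression lead to the problem
$$\underset{x\in\mathbb R^d}{\text{minimize}}\quad F(x):=f(x)+g(x),\qquad g(x)=\sum_{j=1}^d g_j(x_j),\tag{1}$$
where each $g_j$ is proper, lower semicontinuous, and convex. The function $f$ is differentiable and satisfies
$$0\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\tfrac12\|A(y-x)\|^2\qquad(x,y\in\mathbb R^d)\tag{2}$$
for a given matrix $A$. The main example is $f=\frac12\|A\cdot-b\|^2$. Logistic and Huber losses of linear models also have this form.

The proximal gradient (PG) method for (1) can use a different stepsize in every coordinate, and this choice strongly affects its speed. Suzuki and Ono (2026) train a network to produce such diagonal metrics for each instance and each iteration. Their learned variable metric (LVM) method converges because the output of the network is rescaled to satisfy a spectral condition.

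A good metric depends on the solution. For example, let $A=(1,\dots,1)$. Every diagonal $D\succeq A^\top A$ has an entry of size at least $d$, although any one prescribed entry can be close to $1$. A network that predicts the relevant coordinates can therefore gain a factor $d$ in the usual error bounds. We study how much of this advantage is available without prediction.

**Table 1.** Bounds on $n^2(F(x_n)-F(u))$ for $x_0=0$, up to constants and logarithms. Each $D$ is diagonal with $D\succeq A^\top A$.

| Scheme | Bound | Required in advance |
|---|---|---|
| FISTA (Beck and Teboulle, 2009) | $\lVert u\rVert_D^2$ | the metric $D$ |
| Non-Euclidean acceleration (Nesterov, 2005) | smoothness constant times the prox-function at $u$ | a norm and a prox-function |
| Adaptive acceleration (Ene et al., 2021) | $R_\infty^2\operatorname{tr}D$ | a domain of $\ell_\infty$-diameter $R_\infty$ |
| **LSR** (randomized) | $\inf_D\lVert u\rVert_D^2$ for every $u$ | no metric, norm, or radius |

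### 1.1 Related Work

**Variable and learned metrics.** Combettes and Vũ (2014) prove convergence of forward-backward splitting under summable changes of the metric. Chouzenoux et al. (2014) build metrics from quadratic majorants. Suzuki and Ono (2026) prove convergence for learned sequences and demonstrate their speed experimentally. These works do not compare a method with the best possible sequence of metrics.

**Adaptive diagonal preconditioning.** AdaGrad (Duchi et al., 2011) adapts its stepsizes to the observed gradients, and Wang and Yurtsever (2026) give a proximal scheme of this type. The closest accelerated result known to us is that of Ene et al. (2021). It charges every coordinate the same radius, which can lose a factor $d$ for sparse solutions.

Other methods target the optimal diagonal condition number of a smooth strongly convex problem. They lose a factor $\sqrt d$ (Kunstner et al., 2023), reach it asymptotically (Gao et al., 2025), or first compute a preconditioner by semidefinite programming (Jambulapati et al., 2023). That benchmark does not depend on the location of the solution.

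**Acceleration in other geometries.** Accelerated methods work in a prescribed norm when it has a good prox-function (Nesterov, 2005; d'Aspremont et al., 2018). For black-box functions that are smooth in $\ell_\infty$, the best rate on the cube in high dimension is $1/n$ up to logarithms (Guzmán and Nemirovski, 2015). For nonnegative least squares with nonnegative data, Diakonikolas et al. (2022) obtain a scale-invariant accelerated rate by sequential random coordinate updates.

### 1.2 Contributions

We address the following question. *Can a method without training compete, on each instance, with coordinate-wise and iteration-varying metrics chosen with full knowledge of that instance?* For (1), we give a positive answer up to polylogarithmic factors, in the following sense.

- We introduce a rescaling that uses the vector produced by the power iteration. It shortens the steps of the coordinates responsible for a violation of the spectral condition (Section 3.2).
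- We prove that an accelerated method with this rescaling matches the guarantee of the best diagonal metric for every comparison point at once (Theorem 3.3).
- We compare LSR with the actual iterates of PG under arbitrary diagonal metrics with a fixed spectral margin. If such metrics can halve the objective gap in $T$ steps from every point of the initial sublevel set, then restarted LSR needs $\widetilde O(\sqrt T)$ products per halving (Section 4).

We use several known ideas. The outer iteration is an estimate sequence scheme (Nesterov, 2005; Tseng, 2008). The scales accumulate squares as in AdaGrad. Growing regularizers of order $|z|\log|z|$ come from parameter-free online learning (e.g., Jacobsen and Cutkosky, 2022), and traces of matrix powers are standard potentials for packing semidefinite programs (e.g., Jambulapati et al., 2020). The new parts are the local rescaling and the argument that pays for it.

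## 2 Preliminaries

Throughout, (1) and (2) hold, $F$ attains its minimum $F^\star$, and $x_0\in\operatorname{dom}g$. The columns $a_1,\dots,a_d$ of $A$ are nonzero. We write $\|x\|_D^2:=x^\top Dx$, use $\odot$ for the entrywise product, and let $\Gamma_0$ denote the proper lower semicontinuous convex functions. We set
$$\operatorname{prox}^D_g(x):=\operatorname*{arg\,min}_u\ g(u)+\tfrac12\|u-x\|_D^2.$$
A *proximal step* is one evaluation of this map with a positive diagonal $D$. The index $j$ always denotes a coordinate. Arithmetic is exact, and $\widetilde O$ hides polylogarithmic factors.

### 2.1 PG on Diagonal Variable Metrics

Let $\rho\in(0,1)$. A *$\rho$-admissible run* from $u_0\in\operatorname{dom}g$ is a sequence
$$u_{k+1}=\operatorname{prox}_g^{P_k^{-1}}\bigl(u_k-P_k\nabla f(u_k)\bigr),\qquad P_k^{-1}\succeq\frac1{2\rho}A^\top A,\tag{3}$$
with positive diagonal matrices $P_k$. These may change arbitrarily with $k$ and may depend on the whole instance, including its solution.

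PG with LVM and exact rescaling is $\rho$-admissible. Its representative metrics satisfy the inequality in (3), which is preserved by convex combinations of inverses.

### 2.2 The Norm of the Best Metric

Let $\mathcal D$ be the set of positive diagonal $P$ with $P^{-1}\succeq A^\top A$, or equivalently $APA^\top\preceq\mathrm{Id}$. Define
$$N(u):=\inf_{P\in\mathcal D}\|u\|_{P^{-1}}.$$
FISTA with a fixed $P\in\mathcal D$ satisfies $F(x_n)-F^\star\le2\|x^\star-x_0\|_{P^{-1}}^2/n^2$ for every minimizer $x^\star$. Thus $N(x^\star-x_0)$ describes the best value of this bound. The following properties are proved in Appendix A.

**Proposition 2.1.** *The function $N$ is a norm, and the following hold for every $u\in\mathbb R^d$.*

*(a) $N(u)^2\ge\sum_j\|a_j\|^2u_j^2$.*

*(b) For every $W\succeq0$, $\ \sum_j|u_j|\,(a_j^\top Wa_j)^{1/2}\le(\operatorname{tr}W)^{1/2}N(u)$.*

*(c) $N(u)^2\le\frac\pi2\max_{\sigma\in\{-1,1\}^d}\|A(\sigma\odot u)\|^2$.*

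## 3 Local Spectral Rescaling (LSR)

LSR stores a scale $s_j\ge0$ for every coordinate. At a point $z$, the stepsize of coordinate $j$ is roughly $|z_j|/s_j$. Coordinates that have moved far therefore take longer steps. When these steps become too long jointly, the power iteration determines which scales to increase.

The only parameter is a failure probability $\delta\in(0,1/2)$. We begin with a translation and a diagonal change of variables, after which
$$x_0=0,\qquad 1\le\|a_j\|\le2\quad(1\le j\le d).\tag{4}$$
This takes $O(\log(d/\delta))$ products and succeeds with probability at least $1-\delta/2$ (Appendix A). We describe the method under (4) and set
$$m:=\lceil\log_2(2d)\rceil,\qquad \nu:=2^{-m-1},\qquad C_d:=2570\,(m+1)^3.$$
Then $\|A\|^2\le4d\le1/\nu$.

### 3.1 Coordinate-Wise Metrics from Scales

For scalars $s\ge0$ and $z$, define the convex piecewise quadratic function
$$\phi_s(z):=\frac{z^2}2+s|z|+\sum_{i=1}^m\int_0^{|z|}\min\{2^i\xi,s\}\,d\xi.$$
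It satisfies
$$\phi_s(z)\le\tfrac12z^2+(m+1)s|z|.\tag{5}$$
For vectors, let $\Phi_s(z):=\sum_j\phi_{s_j}(z_j)$. The inverse curvature of $\phi_s$ is described by
$$p(z,s):=\frac{|z|}{\max\{s,|z|\}},\qquad w(z,s):=\begin{cases}p(z,s)&\text{if }p(z,s)\ge\nu,\\0&\text{otherwise,}\end{cases}$$
where $p(0,s):=0$. The next proposition is proved in Appendix B.

**Proposition 3.1.** *Let $h\in\Gamma_0(\mathbb R)$ and $0\le s\le s'$, and let $z$ minimize $h+\phi_s$. For $z'\in\operatorname{dom}h$, set $G:=(h+\phi_{s'})(z')-(h+\phi_s)(z)$.*

*(a) $(z'-z)^2\le8\bigl(w(z,s)+w(z',s')+\nu\bigr)G$.*

*(b) If $z'$ minimizes $h+\phi_{s'}$, then $|z'|\le|z|$ and $w(z',s')\le w(z,s)$. If also $w(z,s)>0$, then*
$$G\ge\frac{(z'-z)^2}{4w(z,s)}+(s'-s)|z'|.$$

*(c) The point $z$ can be computed from at most $2m+2$ proximal steps of $h$.*

### 3.2 Rescaling along the Power Iterate

Given vectors $z$ and $s$ and an integer $q\ge1$, a *round* consists of the following steps.

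1. Set $w_j:=w(z_j,s_j)$ and $M:=A\operatorname{Diag}(w)A^\top$. Draw a fresh standard Gaussian vector $\xi$ and compute $\zeta:=M^q\xi$. If $\zeta=0$, return $\lambda:=0$.
2. Set $e:=\zeta/\|\zeta\|$, $\ c_j:=\langle a_j,e\rangle^2$, and $\lambda:=\sum_jw_jc_j=e^\top Me$.
3. For each $j$ with $w_jc_j>0$, set $r_j:=\max\{s_j,|z_j|\}$ and $\theta_j:=4r_j^2/c_j$. Let $t$ be the smallest weighted median of these numbers, so that
$$\sum_{j:\,\theta_j\le t}w_jc_j\ge\frac\lambda2,\qquad\sum_{j:\,\theta_j\ge t}w_jc_j\ge\frac\lambda2.\tag{6}$$
4. Return $\lambda$, $t$, and the proposed scales $s_j^+:=(s_j^2+tc_j)^{1/2}$, $\ 1\le j\le d$.

A round uses at most $2q+1$ products with $A$ or $A^\top$. The second inequality in (6) ensures that the increase of the scales can be paid for. The first ensures that few rounds are needed. The following statement is proved in Appendix C.

**Proposition 3.2.** *Let $H\in\Gamma_0(\mathbb R^d)$ be separable, and let $z$ minimize $H+\Phi_s$ with value $v$. Apply a round to $(z,s,q)$ and suppose that $M\ne0$, so that $\lambda>0$ almost surely. Let $z^+$, $v^+$, and $M^+$ be the minimizer, the value, and the matrix corresponding to $s^+$. Then the following hold.*

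*(a) $v^+-v\ge t\lambda/32$.*

*(b) $\mathbb E\operatorname{tr}\bigl((M^+)^{2q+1}\bigr)\le\frac{23}{24}\operatorname{tr}\bigl(M^{2q+1}\bigr)$.*

*(c) $\Pr(\lambda<\|M\|/2)\le2^{-q}\sqrt d$.*

### 3.3 Convergence Guarantee of LSR

Set
$$\alpha_n:=\frac n{80},\qquad\Sigma_n:=\sum_{i=1}^n\alpha_i=\frac{n(n+1)}{160},\qquad q_n:=\Bigl\lceil2\log_2\frac{900\,dn^2}\delta\Bigr\rceil.$$
Start with $z_0=s_0=0$ and $H_0=0$. Iteration $n\ge1$ is as follows.

1. **Gradient.** Set $y_n:=(\Sigma_{n-1}x_{n-1}+\alpha_nz_{n-1})/\Sigma_n$ and
$$\ell_n(z):=\alpha_n\bigl(f(y_n)+\langle\nabla f(y_n),z-y_n\rangle+g(z)\bigr),\qquad H_n:=H_{n-1}+\ell_n.$$
2. **Rescaling.** Let $s^{(0)}:=s_{n-1}$. For $k=0,1,\dots$, compute $z^{(k)}:=\operatorname{arg\,min}(H_n+\Phi_{s^{(k)}})$ and apply a round to $(z^{(k)},s^{(k)},q_n)$. Denote its outputs by $\lambda_k$, $t_k$, and $s^{(k+1)}$. Stop at the first index $K$ with $\lambda_K\le1$, and set $z_n:=z^{(K)}$ and $s_n:=s^{(K)}$.
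3. **Mixing.** If $K=0$, set $k^*:=0$ and $\beta:=0$. Otherwise, let $k^*$ maximize $\lambda_k^{-1}\sum_{l=k}^{K-1}t_l\lambda_l$ over $0\le k<K$, and set $\beta:=1/\lambda_{k^*}$. Put $\bar z_n:=(1-\beta)z_n+\beta z^{(k^*)}$.
4. **Update.** Set $x_n:=(\Sigma_{n-1}x_{n-1}+\alpha_n\bar z_n)/\Sigma_n$.

The function $H_n$ equals $\Sigma_ng$ plus an affine function whose constant is never needed. Hence Proposition 3.1(c) computes $z^{(k)}$ from proximal steps of $g$. The mixing step retains part of the progress of one rejected trial point, which pays for the whole rescaling loop.

Our main result is proved in Appendix D. It is stated in the original variables.

**Theorem 3.3.** *Under the assumptions of Section 2, with probability at least $1-\delta$, the following hold for every $n\ge1$.*

*(a) For every $u\in\mathbb R^d$,*
$$F(x_n)\le F(u)+\frac{C_d\,N(u-x_0)^2}{n^2}.\tag{7}$$

*(b) Iteration $n$ uses one gradient of $f$ and $O(\log^3(dn/\delta))$ proximal steps and products with $A$ or $A^\top$.*

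Since (7) holds for all $u$, one run of LSR satisfies all the following bounds. They are derived in Appendix D.

**Corollary 3.4.** *On the event of Theorem 3.3, the following hold for every minimizer $x^\star$ and every $n\ge1$.*

*(a) Let $\|\cdot\|_X$ be any absolute norm, that is, a norm invariant under sign changes of the coordinates, and let $L_X:=\max_{\|x\|_X\le1}\|Ax\|^2$. Then*
$$F(x_n)-F^\star\le\frac{\pi C_d}{2n^2}\,L_X\|x^\star-x_0\|_X^2.$$

*(b) If $x_0=0$ and $A_S$ consists of the columns in the support of $x^\star$, then*
$$F(x_n)-F^\star\le\frac{\pi C_d}{2n^2}\,\|A_S\|^2\|x^\star\|^2.$$

*(c) Suppose that $f=\frac12\|A\cdot-b\|^2$, the entries of $A^\top A$ are nonnegative, $\operatorname{dom}g\subset[0,\infty)^d$, and $x_0=0$. Then*
$$F(x_n)-F^\star\le\frac{\pi C_d}{n^2}\bigl(F(0)-F^\star\bigr).$$

Part (a) includes $\ell_\infty$. The black-box lower bound for that norm does not apply, because of the quadratic majorant (2). Part (b) gives the lasso, up to logarithms, the bound it would have if the support were known, with no incoherence assumption. Part (c) bounds the relative error independently of the conditioning and the data. Unlike a coordinate method, it needs only products with $A$ and $A^\top$.

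## 4 Comparison with Learned Metrics

Theorem 3.3 compares LSR with error bounds. We now compare it with the objective values that variable metrics actually attain. The link is that every admissible step, whatever its metric, decreases $F$ in proportion to its squared length in the single norm $N$. We write $\kappa_\rho:=2\rho/(1-\rho)$. The proofs are given in Appendix E.

### 4.1 PG with Arbitrary Admissible Metrics

**Theorem 4.1.** *On the event of Theorem 3.3, the following hold for every $\rho\in(0,1)$, every $\rho$-admissible run $\{u_k\}$ from $x_0$, and every $n\ge1$.*

*(a) For every $T\ge0$,*
$$F(x_0)-F(x_n)\ge\Bigl(1-\frac{C_d\kappa_\rho T}{n^2}\Bigr)\bigl(F(x_0)-F(u_T)\bigr).$$

*(b) If $F(u_k)-F^\star\le\Gamma(k+1)^{-a}$ for all $k\ge0$, where $a\in(0,1]$, then*
$$F(x_n)-F^\star\le\bigl(1+C_d\kappa_\rho\lceil2\log_2n\rceil^2\bigr)\,\Gamma\,n^{-2a}.$$

For linear convergence we use restarts, with a schedule in the spirit of Luby et al. (1993). Cycle $i=1,2,\dots$ runs LSR from the output of the previous cycle, with failure probability $\delta/(2i^2)$. Its length is the largest power of two dividing $i$. The schedule uses neither $T$ nor $\rho$.

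**Theorem 4.2.** *Let $T\ge1$. Suppose that every $u_0$ with $F(u_0)\le F(x_0)$ has a $\rho$-admissible run with $F(u_T)-F^\star\le\frac12(F(u_0)-F^\star)$. Set $n^*:=\lceil(2C_d\kappa_\rho T)^{1/2}\rceil$. With probability at least $1-\delta$, for every $R\ge1$, the output $\hat x_R$ of cycle $R$ satisfies*
$$F(\hat x_R)-F^\star\le(3/4)^{\lfloor R/(2n^*)\rfloor}\bigl(F(x_0)-F^\star\bigr).$$
*The first $R$ cycles contain at most $R(1+\log_2R)$ iterations.*

The exponent $1/2$ of $T$ cannot be reduced. For least squares with $g=0$, a scalar stepsize satisfies the hypothesis with $T=O(\operatorname{cond}(A)^2)$. Randomized methods need $\Omega(\operatorname{cond}(A))$ products in the worst case, already in dimension polynomial in $\operatorname{cond}(A)$ (Dereziński et al., 2026; Shamir, 2026).

### 4.2 Learned Metrics with an Inertial Term

Suzuki and Ono (2026) also run FISTA on their metrics. In this case the comparison depends on the variation of the metrics and is linear in $T$.

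**Proposition 4.3.** *Let $P_k\in\mathcal D$ satisfy $(1+\eta_k)P_{k+1}\succeq P_k$, where $\eta_k\ge0$ and $\Pi:=\prod_k(1+\eta_k)<\infty$. Let $u_{-1}=u_0=x_0$, let $\gamma_k\in[0,1]$, and define*
$$\tilde u_k:=u_k+\gamma_k(u_k-u_{k-1}),\qquad u_{k+1}:=\operatorname{prox}_g^{P_k^{-1}}\bigl(\tilde u_k-P_k\nabla f(\tilde u_k)\bigr).$$
*On the event of Theorem 3.3, for all $T\ge0$ and $n\ge1$,*
$$F(x_n)\le F(u_T)+\frac{2C_d\Pi\,T^2}{n^2}\bigl(F(x_0)-F^\star\bigr).$$

## 5 Conclusion

For convex problems with a quadratic majorant and a separable regularizer, LSR attains the accelerated guarantee of the best solution-dependent diagonal metric up to polylogarithmic factors. In the sense of Theorems 4.1 and 4.2, it improves quadratically on PG with any diagonal metrics that keep a fixed spectral margin.

The constants are large, and an iteration of LSR costs more than an iteration of LVM. We therefore make no claim about running times at moderate problem sizes. Our guarantees concern objective values, and they do not cover nonseparable regularizers or primal-dual methods.

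## Appendix A. The Norm and the Normalization

**Known result.** We use the dual form of the $\pi/2$ theorem (Nesterov, 1998), also known as the little Grothendieck inequality. For every real $B\succeq0$, there is a diagonal $D\succeq B$ with $\operatorname{tr}D\le\frac\pi2\max_{\sigma\in\{-1,1\}^d}\sigma^\top B\sigma$.

*Proof of Proposition 2.1.* Every $P\in\mathcal D$ satisfies $P_{jj}^{-1}\ge\|a_j\|^2$. This gives (a) and the definiteness of $N$. Homogeneity is immediate.

For the triangle inequality, let $P,Q\in\mathcal D$ and $\alpha\in(0,1)$. Then $\alpha P+(1-\alpha)Q\in\mathcal D$. The Cauchy–Schwarz inequality in each coordinate gives
$$\|u+v\|^2_{(\alpha P+(1-\alpha)Q)^{-1}}\le\frac{\|u\|_{P^{-1}}^2}\alpha+\frac{\|v\|_{Q^{-1}}^2}{1-\alpha}.$$
Taking the infimum over $\alpha$, $P$, and $Q$ yields $N(u+v)\le N(u)+N(v)$.

(b) For $P\in\mathcal D$, we have $\sum_jP_{jj}\,a_j^\top Wa_j=\operatorname{tr}(WAPA^\top)\le\operatorname{tr}W$. Apply the Cauchy–Schwarz inequality and take the infimum over $P$.

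(c) By continuity, we may assume that $U:=\operatorname{Diag}(u)$ is invertible. Apply the known result to $B=UA^\top AU$. Then $P:=UD^{-1}U$ belongs to $\mathcal D$, and $\|u\|_{P^{-1}}^2=\operatorname{tr}D$. ∎

**Normalization.** Draw $L:=\lceil11\ln(4d/\delta)\rceil$ independent standard Gaussian vectors $\xi_i$, and compute
$$\omega_j^2:=\frac1{2L}\sum_{i=1}^L\langle a_j,\xi_i\rangle^2$$
from the products $A^\top\xi_i$. By the Chernoff bound, each of the events $\chi_L^2<L/2$ and $\chi_L^2>2L$ has probability at most $e^{-L/11}$. Hence $\|a_j\|/2\le\omega_j\le\|a_j\|$ for all $j$, with probability at least $1-\delta/2$.

In the variables $\omega\odot(x-x_0)$, the columns become $a_j/\omega_j$, and (4) holds. This change preserves (2), the separability of $g$, the cost of each oracle, and the value $N(u-x_0)$.

## Appendix B. Properties of the Regularizer

This section proves Proposition 3.1. We first bound the curvature of $\phi_s$.

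**Lemma B.1.** *On $[-|z|,|z|]$, the function $\phi_s$ is strongly convex with modulus $1/(2\max\{p(z,s),\nu\})$.*

*Proof.* Assume $z\ne0$ and write $p:=p(z,s)$. Let $i$ be the largest element of $\{0,\dots,m\}$ with $2^ip\le1$. If $i\ge1$, then $2^i|z|\le s$, so the $i$th integral in $\phi_s$ has second derivative $2^i$ on the interval. If $i=0$, the term $z^2/2$ has this property. All other terms are convex. Finally, $2^{-i}<2p$ if $i<m$, and $2^{-m}=2\nu$. ∎

*Proof of Proposition 3.1.* Let $\psi:=h+\phi_s$ and $\chi:=\phi_{s'}-\phi_s$. Then $G=\psi(z')-\psi(z)+\chi(z')$ and $\chi(z')\ge(s'-s)|z'|$. Since $z$ minimizes $\psi$, Lemma B.1 with $\hat z:=\max\{|z|,|z'|\}$ gives
$$G\ge\frac{(z'-z)^2}{4\max\{p(\hat z,s),\nu\}}+(s'-s)|z'|.\tag{8}$$

(a) Write $p:=p(z,s)$ and $p':=p(z',s')$. There are three cases.

- If $|z'|\le|z|$, then (8) gives $(z'-z)^2\le4\max\{p,\nu\}G$.
- If $|z'|>|z|$ and $p(z',s)\le2p'$, then (8) gives $(z'-z)^2\le8\max\{p',\nu\}G$.
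- If $|z'|>|z|$ and $p(z',s)>2p'$, then $s'>2\max\{s,|z'|\}$. Hence $G\ge s'|z'|/2=z'^2/(2p')$, and $(z'-z)^2\le4z'^2\le8p'G$.

The claim follows from $\max\{p,p',\nu\}\le w(z,s)+w(z',s')+\nu$.

(b) If $s'=s$, then $z'=z$ by uniqueness. Otherwise, $\chi$ is even and strictly increasing on $[0,\infty)$. Adding $\psi(z)\le\psi(z')$ and $(\psi+\chi)(z')\le(\psi+\chi)(z)$ gives $\chi(z')\le\chi(z)$, so $|z'|\le|z|$. The function $w$ is nondecreasing in $|z|$ and nonincreasing in $s$, so $w(z',s')\le w(z,s)$. The last claim is (8) with $\hat z=|z|$.

(c) The points $0$ and $\pm2^{-i}s$, $1\le i\le m$, divide $\mathbb R$ into at most $2m+2$ closed intervals. On each interval $I$, the function $\phi_s$ equals a strongly convex quadratic $Q_I$. One proximal step gives the minimizer $z_I$ of $h+Q_I$ over $\mathbb R$.

The projections of $z_I$ and $z$ onto $I$ coincide. Indeed, if $I$ meets $\operatorname{dom}h$, both projections minimize the same strictly convex function on $I$. Otherwise, $z_I$ and $z$ lie on the same side of $I$. Therefore $z=\sum_I(\operatorname{proj}_Iz_I-\operatorname{proj}_I0)$. ∎

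## Appendix C. Analysis of One Round

*Proof of Proposition 3.2.* (a) By separability, $v^+-v=\sum_jG_j$, where $G_j\ge0$ is the quantity of Proposition 3.1 for $(z_j,s_j)$ and $(z_j^+,s_j^+)$.

Fix $j$ with $w_jc_j>0$ and $\theta_j\ge t$. Then $tc_j\le4r_j^2$, so $s_j+s_j^+\le(1+\sqrt5)r_j$. The number $\varsigma:=tc_j/(8r_j)$ therefore satisfies
$$\varsigma\le\frac{tc_j}{s_j+s_j^+}=s_j^+-s_j,\qquad\varsigma\le\frac{r_j}2.$$
Using Proposition 3.1(b) and $|z_j|=w_jr_j$, we obtain
$$G_j\ge\frac{(z_j^+-z_j)^2}{4w_j}+\varsigma|z_j|-\varsigma|z_j^+-z_j|\ge w_j\varsigma(r_j-\varsigma)\ge\frac{t\,w_jc_j}{16}.$$
Summing and using the second inequality in (6) proves (a).

(b) Let $w_j^+:=w(z_j^+,s_j^+)$ and $J:=\{j:w_jc_j>0,\ \theta_j\le t\}$. Proposition 3.1(b) gives $w_j^+\le w_j$ for every $j$. For $j\in J$, we have $s_j^+\ge2r_j$ and $|z_j^+|\le|z_j|$, so $w_j^+\le w_j/2$.

In particular, $0\preceq M^+\preceq M$. For a unit eigenvector $y$ of $M^+$ with eigenvalue $\mu$, Jensen's inequality gives $y^\top M^{2q}y\ge(y^\top My)^{2q}\ge\mu^{2q}$. Set
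$$b_j:=a_j^\top M^{2q}a_j,\qquad\Theta:=\operatorname{tr}(M^{2q+1})=\sum_jw_jb_j.$$
Summing over an eigenbasis of $M^+$ yields
$$\operatorname{tr}\bigl((M^+)^{2q+1}\bigr)\le\operatorname{tr}(M^+M^{2q})=\sum_jw_j^+b_j\le\Theta-\frac12\sum_{j\in J}w_jb_j.\tag{9}$$

The variables $X_j:=\langle a_j,\zeta\rangle^2=\|\zeta\|^2c_j$ satisfy $\mathbb EX_j=b_j$ and $\mathbb EX_j^2=3b_j^2$. By the first inequality in (6) and the Cauchy–Schwarz inequality,
$$\frac\Theta2\le\mathbb E\sum_{j\in J}w_jX_j\le\Bigl(\mathbb E\sum_{j\in J}w_jb_j\Bigr)^{1/2}\Bigl(\sum_{j:\,b_j>0}\frac{w_j\,\mathbb EX_j^2}{b_j}\Bigr)^{1/2}.$$
The last factor equals $(3\Theta)^{1/2}$. Hence $\mathbb E\sum_{j\in J}w_jb_j\ge\Theta/12$, and (9) proves (b).

(c) This is the usual estimate for a random start (cf. Kuczyński and Woźniakowski, 1992). Scale $M$ so that its eigenvalues are $1=\mu_1\ge\mu_2\ge\cdots$, and express $\xi$ in an eigenbasis. If $\lambda<1/2$, then $\sum_i\mu_i^{2q}(2\mu_i-1)\xi_i^2<0$. This implies
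$$|\xi_1|\le2^{-q}Y,\qquad Y^2:=\sum_{i:\,0<\mu_i<1/2}\xi_i^2.$$
The variable $Y$ is independent of $\xi_1$, and $\mathbb EY\le\sqrt d$ because $M$ has rank at most $d$. The bound $\Pr(|\xi_1|\le x)\le x$ completes the proof. ∎

## Appendix D. Convergence of LSR

This section proves Theorem 3.3 and Corollary 3.4. We first bound the length of the rescaling loop. We then show that each increase of the scales produces a proportional gain in the estimate sequence.

**Notation.** We work under (4). Let $M_k$ be the matrix of round $k$ in the current iteration, and set $\bar K_n:=\lceil24(2q_n+1)\ln(8d)\rceil$. We call iteration $n$ *regular* if $K\le\bar K_n$ and $\lambda_k\ge\|M_k\|/2$ for all $k\le K$.

Let $V_n:=\min(H_n+\Phi_{s_n})$, which is attained at $z_n$. Let $W_n$ be the sum of $t\,ee^\top$ over all accepted increases of the scales in iterations $1,\dots,n$, and let $\tau_n:=\operatorname{tr}W_n$. By construction, $V_0=\tau_0=0$ and
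$$(s_n)_j^2=a_j^\top W_na_j.\tag{10}$$

**Auxiliary lemmas.**

**Lemma D.1.** *Conditionally on the past, iteration $n$ terminates almost surely and is regular with probability at least $1-\delta/(4n^2)$.*

*Proof.* Write $q:=q_n$ and $\Theta_k:=\operatorname{tr}(M_k^{2q+1})$. Since $\operatorname{tr}M_0\le4d$, we have $\Theta_0\le(4d)^{2q+1}$. The event $\{K\ge k\}$ is determined before the draw in round $k$. Proposition 3.2(b) therefore gives
$$\mathbb E\bigl[\Theta_k\mathbf 1_{\{K\ge k\}}\bigr]\le e^{-k/24}(4d)^{2q+1}.$$
If $K>k$, then $\|M_k\|\ge\lambda_k>1$, so $\Theta_k>1$. By Markov's inequality, $K$ is almost surely finite and $\Pr(K>\bar K_n)\le2^{-2q-1}$.

Apply Proposition 3.2(c) to the first $\bar K_n+1$ rounds. The probability that the iteration is not regular is at most
$$(\bar K_n+2)\sqrt d\,2^{-q}\le75\,q\ln(8d)\sqrt d\,2^{-q}\le225\,d\,2^{-q/2}\le\frac\delta{4n^2}.$$
Here we used $\ln(8d)\le3\sqrt d$ and $q\le2^{q/2}$, which holds since $q\ge4$. ∎

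**Lemma D.2.** *If iterations $1,\dots,n$ are regular, then*
$$\ell_n(\bar z_n)+\frac1{80}\|A(\bar z_n-z_{n-1})\|^2\le V_n-V_{n-1}-\frac{\tau_n-\tau_{n-1}}{64(m+1)}.\tag{11}$$

*Proof.* For $0\le k\le K$, let $v_k:=\min(H_n+\Phi_{s^{(k)}})$, so that $v_K=V_n$. Define
$$G^{(k)}:=v_k-V_{n-1}-\ell_n(z^{(k)})=(H_{n-1}+\Phi_{s^{(k)}})(z^{(k)})-(H_{n-1}+\Phi_{s_{n-1}})(z_{n-1}).$$
Let $\Omega$ be the diagonal matrix with entries
$$\Omega_{jj}:=w\bigl((z_{n-1})_j,(s_{n-1})_j\bigr)+w\bigl(z^{(k)}_j,s^{(k)}_j\bigr)+\nu.$$
Proposition 3.1(a), applied to each coordinate of $H_{n-1}$, gives $\|z^{(k)}-z_{n-1}\|^2_{\Omega^{-1}}\le8G^{(k)}$.

The matrix $A\Omega A^\top$ is a sum of three terms. The first is the final matrix of iteration $n-1$, which has norm at most $2$ by regularity (it is zero if $n=1$). The second is $M_k$, with norm at most $2\lambda_k$. The third has norm $\nu\|A\|^2\le1$. Hence
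$$\|A(z^{(k)}-z_{n-1})\|^2\le40\max\{\lambda_k,1\}\,G^{(k)}.$$
We have $\lambda_K\le1$, and $\beta\lambda_{k^*}=1$ unless $\beta=0$. Therefore
$$\begin{aligned}\|A(\bar z_n-z_{n-1})\|^2&\le2(1-\beta)^2\|A(z^{(K)}-z_{n-1})\|^2+2\beta^2\|A(z^{(k^*)}-z_{n-1})\|^2\\&\le80\bigl((1-\beta)G^{(K)}+\beta G^{(k^*)}\bigr).\end{aligned}$$
By the convexity of $\ell_n$ and the definition of $G^{(k)}$, the left-hand side of (11) is at most
$$V_n-V_{n-1}-\beta(v_K-v_{k^*}).\tag{12}$$
If $K=0$, then $\tau_n=\tau_{n-1}$, and the proof is complete.

Suppose $K\ge1$, and let $B$ be the maximum in the mixing step. Proposition 3.2(a) gives
$$\beta(v_K-v_{k^*})\ge B/32.$$
For $k<K$, we have $1<\lambda_k\le\|A\|^2\le2^{m+1}$. Divide these indices into $m+1$ classes according to $\lambda_k\in(2^{i-1},2^i]$. If $k'$ is the first index in a class, then
$$\sum_{k\text{ in the class}}t_k\le\frac2{\lambda_{k'}}\sum_{l=k'}^{K-1}t_l\lambda_l\le2B.$$
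Thus $\tau_n-\tau_{n-1}=\sum_{k<K}t_k\le2(m+1)B$. Together with (12), this proves (11). ∎

**Proof of the theorem.**

*Proof of Theorem 3.3.* By Appendix A and Lemma D.1, the normalization succeeds and all iterations are regular with probability at least $1-\delta/2-\sum_n\delta/(4n^2)\ge1-\delta$. We work on this event.

(a) The function $\ell_n/\alpha_n$ is a convex minorant of $F$. Moreover, $x_n-y_n=(\alpha_n/\Sigma_n)(\bar z_n-z_{n-1})$ and $\alpha_n^2/(2\Sigma_n)\le1/80$. Hence (2) gives
$$\Sigma_nF(x_n)\le\Sigma_{n-1}F(x_{n-1})+\ell_n(\bar z_n)+\frac1{80}\|A(\bar z_n-z_{n-1})\|^2.$$
Summing and applying Lemma D.2, we obtain
$$\Sigma_nF(x_n)\le V_n-\frac{\tau_n}{64(m+1)}.$$
For any $u$, the inequality $H_n\le\Sigma_nF$, together with (4), (5), (10), and Proposition 2.1(a) and (b), yields
$$V_n\le\Sigma_nF(u)+\tfrac12N(u)^2+(m+1)\sqrt{\tau_n}\,N(u).$$
Combining the last two displays and maximizing over $\tau_n\ge0$ gives
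$$\Sigma_nF(x_n)\le\Sigma_nF(u)+\bigl(\tfrac12+16(m+1)^3\bigr)N(u)^2.$$
Since $\Sigma_n\ge n^2/160$ and $m\ge1$, this implies (7).

(b) A regular iteration has at most $\bar K_n+1=O(q_n\log(2d))$ rounds. Each round uses at most $2q_n+1$ products, and each trial point needs at most $2m+2$ proximal steps. ∎

*Proof of Corollary 3.4.* Take $u=x^\star$ in (7) and apply Proposition 2.1(c) to $x^\star-x_0$. The maximum over signs is at most $L_X\|x^\star-x_0\|_X^2$ in case (a), and at most $\|A_S\|^2\|x^\star\|^2$ in case (b).

In case (c), the maximum equals $\|Ax^\star\|^2$ by nonnegativity. Since $-\nabla f(x^\star)\in\partial g(x^\star)$ and $f$ is quadratic, we also have $F(0)-F^\star\ge\frac12\|Ax^\star\|^2$. ∎

## Appendix E. Comparison with Variable Metric PG

**Lemma E.1.** *Every $\rho$-admissible run satisfies, for $k\le l$,*
$$N(u_l-u_k)^2\le\kappa_\rho\,(l-k)\bigl(F(u_k)-F(u_l)\bigr).$$

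*Proof.* Let $\Delta:=u_{k+1}-u_k$. The inclusion $-P_k^{-1}\Delta-\nabla f(u_k)\in\partial g(u_{k+1})$, together with (2) and (3), gives
$$F(u_k)-F(u_{k+1})\ge\|\Delta\|^2_{P_k^{-1}}-\tfrac12\|A\Delta\|^2\ge(1-\rho)\|\Delta\|_{P_k^{-1}}^2.$$
Since $P_k/(2\rho)\in\mathcal D$, we have $N(\Delta)^2\le2\rho\|\Delta\|_{P_k^{-1}}^2$. This proves the case $l=k+1$. The general case follows from the triangle inequality for $N$ and the Cauchy–Schwarz inequality. ∎

*Proof of Theorem 4.1.* (a) Take $u=u_T$ in (7) and apply Lemma E.1.

(b) Let $I:=\lceil2\log_2n\rceil$ and $T:=2^I-1$. For $0\le i<I$, we have $2^i<n^2$, so Lemma E.1 gives
$$N(u_{2^{i+1}-1}-u_{2^i-1})^2\le\kappa_\rho\Gamma\,2^{i(1-a)}\le\kappa_\rho\Gamma\,n^{2(1-a)}.$$
Hence $N(u_T-x_0)^2\le I^2\kappa_\rho\Gamma n^{2(1-a)}$. Also $F(u_T)-F^\star\le\Gamma n^{-2a}$. Now apply (7) with $u=u_T$. ∎

*Proof of Theorem 4.2.* With probability at least $1-\sum_i\delta/(2i^2)\ge1-\delta$, Theorem 3.3 holds in every cycle. Taking $u$ in (7) to be the starting point of a cycle shows that no cycle increases $F$.

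Consider a cycle of length at least $n^*$, started at $u_0$. By Theorem 4.1(a), it decreases $F$ by at least $\frac12(F(u_0)-F(u_T))\ge\frac14(F(u_0)-F^\star)$.

The smallest power of two that is at least $n^*$ is less than $2n^*$. Thus at least $\lfloor R/(2n^*)\rfloor$ of the first $R$ cycles have length at least $n^*$. Finally, at most $R/2^i$ of these $R$ cycles have length $2^i$, so their total length is at most $R(1+\log_2R)$. ∎

*Proof of Proposition 4.3.* The point $u_{k+1}$ minimizes
$$u\mapsto f(\tilde u_k)+\langle\nabla f(\tilde u_k),u-\tilde u_k\rangle+g(u)+\tfrac12\|u-\tilde u_k\|^2_{P_k^{-1}}.$$
This function majorizes $F$ and is $1$-strongly convex in $\|\cdot\|_{P_k^{-1}}$. Comparing its values at $u_{k+1}$ and $u_k$ gives
$$E_{k+1}:=F(u_{k+1})-F^\star+\tfrac12\|u_{k+1}-u_k\|_{P_k^{-1}}^2\le F(u_k)-F^\star+\tfrac12\|u_k-u_{k-1}\|^2_{P_k^{-1}}.$$
Hence $E_1\le F(x_0)-F^\star$ and $E_{k+1}\le(1+\eta_{k-1})E_k$ for $k\ge1$. It follows that $N(u_{k+1}-u_k)^2\le2\Pi(F(x_0)-F^\star)$ for every $k$. The triangle inequality and (7) with $u=u_T$ complete the proof. ∎
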